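# When Affine Coupling Is Free: The Optimal Constant of Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine-coupling problems minimize $\max_{\lambda\in\Lambda}\langle\lambda,f(w)\rangle-R(\lambda)$ over $w\in\mathbb R^d$, with $\Lambda\subset\mathbb R^J$. After $T$ evaluations of $f$ and its Jacobian, the best known error bound is $(2+o(1))LD^2/T^2$, where $L$ is the smoothness constant and $D$ the initial distance to a solution. For a single smooth loss, the optimal constant is $1$. We determine when the dual variable forces a larger constant. Over general dual sets, the optimal deterministic constant tends to $1$ if and only if $J=o(T)$, and it tends to $2$ when $J/T\to\infty$. On the simplex the same holds with $\log J$ in place of $J$. In particular, the maximum of $e^{o(T)}$ smooth convex losses can be minimized with the same leading error as one loss. The upper bound allows any continuous convex $R$ and needs no bound on the gradients.

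## 1 Introduction

We consider the problem

$$
\min_{w\in\mathbb R^d}F(w),\qquad F(w):=\max_{\lambda\in\Lambda}\Phi(\lambda,w),\qquad \Phi(\lambda,w):=\langle\lambda,f(w)\rangle-R(\lambda), \tag{1}
$$

in which every weighted loss $\langle\lambda,f(\cdot)\rangle$ is convex and $L$-smooth. Lezane, Langer and Koolen (2026) call this structure *affine coupling*. With $\Lambda$ the simplex $\Delta_J$, it covers worst-group learning and its regularized versions. They obtain an error $\mathcal O(LD^2/T^2)$ from $T$ Jacobian evaluations, and they use a small dual dimension to make each iteration cheap.

In their analysis, and in the others we know, a small $J$ does not improve the error after $T$ Jacobians. The constant in that error is not settled either. Nesterov's acceleration gives $2$ for every $J$. For a single loss, the optimized gradient method gives $1$, which is best possible. Its gain comes from comparing gradients of *one* function at consecutive points. In (1) the weights change at every step, so this comparison is lost.

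This leads to our question: **how large can the dual set be before affine coupling needs more Jacobians than smooth minimization needs gradients?** We answer it with three contributions.

**1. The optimal constant for small dual sets.** We give a method with error $(1+\mathcal O((\nu/T)^{1/33}))LD^2/T^2$, where $\nu\le J$ is the parameter of a self-concordant barrier for $\Lambda$. When $\nu=o(T)$, this halves the best known bound and matches the lower bound for one loss.

**2. Exponentially many losses on the simplex.** If $\Lambda$ is a polytope, the same bound holds with $\nu$ equal to the logarithm of its number of vertices.

**3. Both thresholds are sharp.** The constant stays away from $1$ as soon as $J$ is a fixed positive fraction of $T$, and it approaches $2$ as $J/T\to\infty$. On the simplex, the same is true of $\log J$.

### 1.1 Literature review

Acceleration for a maximum of smooth convex functions is classical (Nesterov, 2018, Section 2.3). Drusvyatskiy and Paquette (2019) treat general compositions by an accelerated prox-linear method. Yudin and Gasnikov (2026, Theorem 22) give the bound $2LD^2/(T+1)^2$ for such a method and observe that it is optimal up to an absolute factor. The step sizes of Lezane et al. (2026) give the leading constant $8$ with exact inner solves.

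Optimal constants are known for simpler classes. The optimized gradient method (Drori and Teboulle, 2014; Kim and Fessler, 2016) attains the lower bound of Drori (2017) for smooth minimization. The closest work to our upper bound is OptISTA (Jang, Das Gupta and Ryu, 2023), which has leading constant $1$ for the *sum* of a smooth function and a proximable one. Bok and Altschuler (2025) transfer other optimized methods to that additive setting. These results do not cover (1), where the unknown curvature lies inside the maximum.

| Setting | Previous bounds on the constant | This paper |
|---|---|---|
| Any $\Lambda$, $J=o(T)$ | between $1$ and $2$ | $1$ |
| Simplex, $\log J=o(T)$ | between $1$ and $2$ | $1$ |
| Worst $\Lambda$, $J/T\to\infty$ | between $1$ and $2$ | $2$ |
| Simplex, $(\log J)/T\to\infty$ | between $1$ and $2$ | $2$ |

*Table 1: The optimal coefficient of $LD^2/T^2$ as $T\to\infty$.*

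Several of our tools are borrowed. The recursion of Section 2 is a constant-step variant of OptISTA. Dual smoothing is due to Nesterov (2005). Regions of stable dual weights are used by Carmon et al. (2021) and by Karmarkar, O'Carroll and Sidford (2026). Choosing a weight by a fixed-point theorem follows Lezane et al. (2026). Our lower bound uses a resisting oracle (Nemirovsky and Yudin, 1983) and smoothed maxima, in the spirit of Guzmán and Nemirovski (2015) and Drori (2017).

### 1.2 Preliminaries

Unmarked norms are Euclidean, and $\nabla f(w)\in\mathbb R^{d\times J}$ has the component gradients as its columns. The starting point is $0$.

**Assumption 1.1 (Affine coupling).**

- The set $\Lambda\subset\mathbb R^J$ is nonempty, compact and convex, and $R:\Lambda\to\mathbb R$ is continuous and convex.
- The map $f:\mathbb R^d\to\mathbb R^J$ is differentiable. For each $\lambda\in\Lambda$, the function $\langle\lambda,f(\cdot)\rangle$ is convex and $L$-smooth.
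- The function $F$ has a minimizer $w_\star$ with $\|w_\star\|\le D$. We write $F_\star=F(w_\star)$.

**Definition 1.1 (Optimal constant).** A *method* is deterministic and knows $d,\Lambda,R,L,D,T$. It makes at most $T$ adaptive queries $y\mapsto(f(y),\nabla f(y))$ and returns a point $\hat w$. Its other computations are unrestricted. Set

$$
c(T,J):=\sup_{d,\ \Lambda\subset\mathbb R^J,\ R}\ \ \inf_{\text{methods}}\ \ \sup_f\ \frac{T^2\,(F(\hat w)-F_\star)}{LD^2}.
$$

Define $c_\Delta(T,J)$ in the same way with $\Lambda=\Delta_J$.

Rescaling shows that neither quantity depends on $L$ or $D$. Both are nondecreasing in $J$, since we can add zero coordinates or repeat a loss. Drori's (2017) lower bound for one smooth convex function is $(1-o(1))LD^2/T^2$. Together with standard acceleration (Lemma A.2), it gives, uniformly in $J$,

$$
1-o(1)\le c_\Delta(T,J)\le c(T,J)\le 2. \tag{2}
$$

**Definition 1.2 (Self-concordant barrier).** A convex $C^3$ function $B$ on $\operatorname{relint}\Lambda$ is a $\nu$-self-concordant barrier if it tends to $+\infty$ at the relative boundary and, for all directions $h$ parallel to $\Lambda$,

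$$
|\nabla^3B[h,h,h]|\le2(\nabla^2B[h,h])^{3/2},\qquad \langle\nabla B,h\rangle^2\le\nu\,\nabla^2B[h,h].
$$

Every $\Lambda$ as above has such a barrier with $\nu\le J$ (Nesterov and Nemirovskii, 1994; Lee and Yue, 2021).

## 2 Acceleration with a Shrinking Smooth Part

We begin with an additive objective. Its smooth part may decrease from one step to the next, which will let us discard losses that the dual variable stops using.

Let $\psi$ be closed, proper and convex. Fix $x_0\in\operatorname{dom}\psi$, $z_0\in\mathbb R^d$ and $A_0=A>0$. Put $a_1=\sqrt A$, $a_t=\sqrt{2A}$ for $t\ge2$, and $A_t=A_{t-1}+a_t$. Given functions $\varphi_t$, iterate

$$
\begin{aligned}
y_t&=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t, &\qquad p_t&=\nabla\varphi_t(y_t),\\
z_t&=\operatorname{prox}_{a_t\psi}(z_{t-1}-a_tp_t), & g_t&=(z_{t-1}-z_t)/a_t,\\
x_t&=y_t-(A/A_t)\,g_t .
\end{aligned}\tag{3}
$$

Then $s_t:=g_t-p_t$ belongs to $\partial\psi(z_t)$. Step $t$ produces the affine function

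$$
c_t(u):=\varphi_t(y_t)+\langle p_t,u-y_t\rangle+\psi(z_t)+\langle s_t,u-z_t\rangle .
$$

**Theorem 2.1.** *Let $\varphi_1\ge\varphi_2\ge\cdots$ be convex and $1$-smooth on $\mathbb R^d$. For each $t\ge1$, we have $A_tx_t=Ax_0+(A_t-A)\bar z_t$ with $\bar z_t\in\operatorname{conv}\{z_1,\dots,z_t\}$. Moreover, for every $u$,*

$$
A_t(\varphi_t+\psi)(x_t)+\tfrac12\|z_t-u\|^2\le A(\varphi_1+\psi)(x_0)+\sum_{i=1}^ta_ic_i(u)+\tfrac12\|z_0-u\|^2 .
$$

The proof is in Appendix B. While $t\ll\sqrt A$, each step after the first raises $\sqrt{A_t}$ by about $1/\sqrt2$. Nesterov's scheme raises it by about $1/2$. This difference is the factor two that we transfer to (1).

## 3 Main results

**Theorem 3.1 (Upper bound).** *Suppose Assumption 1.1 holds and let $\nu\ge1$. Assume that $\Lambda$ has a $\nu$-self-concordant barrier, or that $\Lambda$ is a polytope with at most $e^\nu$ vertices. Then a method with $T$ queries achieves*

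$$
F(\hat w)-F_\star\le\Big(1+C\,(\nu/T)^{1/33}\Big)\frac{LD^2}{T^2},
$$

*where $C$ is an absolute constant.*

The next theorem shows that neither condition on $\Lambda$ can be relaxed. Its parameter $\alpha$ is the fraction of queries during which the dual variable slows the method down.

**Theorem 3.2 (Lower bound).** *There are constants $C_n$ and $\beta_n\ge0$, with $\beta_n\to0$, such that the following holds. Fix $\alpha\in(0,1)$ and an integer $n\ge2$. For all large $T$, there are a dimension $d$ and a product of simplices $\Lambda\subset\mathbb R^J$ such that:*

- *both $J$ and the logarithm of the number of vertices of $\Lambda$ are at most $\alpha C_nT$;*
- *for every method, some $f$ satisfying Assumption 1.1 with $R=0$ gives*

$$
F(\hat w)-F_\star\ge(c_{\alpha,n}-o(1))\frac{LD^2}{T^2},\qquad c_{\alpha,n}:=\frac1{1+\alpha\beta_n}\left(\frac1{1-\alpha/2}-\frac{3\alpha}{n(1-\alpha)^2}\right).
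$$

**Corollary 3.3 (Thresholds).** *Let $J=J(T)$ and $T\to\infty$.*

1. *We have $c(T,J)\to1$ if and only if $J/T\to0$. If $J/T\to\infty$, then $c(T,J)\to2$.*
2. *We have $c_\Delta(T,J)\to1$ if and only if $(\log J)/T\to0$. If $(\log J)/T\to\infty$, then $c_\Delta(T,J)\to2$.*

The proofs are in Appendices D, E and F. In the hard instance, the next descent direction is already present in the Jacobian, but it is hidden among decoys. Each query identifies one more correct direction. The hiding restarts every $n$ queries, which keeps $J$ linear in $T$.

## 4 Dual stability and additive models

This section describes the method behind Theorem 3.1. We normalize $L=D=1$ and let $X$ be the closed unit ball. A polytope with vertex matrix $V$ reduces to a simplex by replacing $f$ with $V^\top f$ and $R$ with $R(V\,\cdot)$. Two cases therefore suffice.

- **Barrier case.** $B$ is the barrier, set to $+\infty$ on the relative boundary, and $\|h\|_{\bar\lambda}^2=\nabla^2B(\bar\lambda)[h,h]$.
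- **Simplex case.** $B(\lambda)=\sum_j\lambda_j\log\lambda_j$, $\|h\|_{\bar\lambda}=\|h\|_1$, and $\log J\le\nu$.

For $\sigma>0$, put $\Phi_\sigma(\lambda,w)=\Phi(\lambda,w)-\sigma B(\lambda)$ and $F_\sigma=\max_\lambda\Phi_\sigma(\lambda,\cdot)$. Put also $\Phi_0=\Phi$ and $F_0=F$.

A query at $y$ splits $\Phi_\sigma(\lambda,\cdot)=\ell_\lambda+r_\lambda$ into a known affine part and a remainder:

$$
\ell_\lambda(w)=\Phi_\sigma(\lambda,y)+\langle\nabla f(y)\lambda,w-y\rangle,\qquad r_\lambda(w)=\langle\lambda,f(w)-f(y)-\nabla f(y)^\top(w-y)\rangle .
$$

The remainder is linear in $\lambda$, and $0\le r_\lambda(w)\le\frac12\|w-y\|^2$ for $\lambda\in\Lambda$.

The *prox-linear step at $y$* computes a saddle point $(x^+,\bar\lambda)$ of $\ell_\lambda(w)+\frac12\|w-y\|^2$ on $X\times\Lambda$. Let $v^+$ be the saddle value, and set

$$
g=y-x^+,\qquad m(w)=v^++\tfrac12\|g\|^2+\langle g,w-y\rangle .
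$$

The bound on $r_\lambda$ and the optimality condition for $x^+$ give

$$
F_\sigma(x^+)\le v^+,\qquad m\le\ell_{\bar\lambda}\le\Phi_\sigma(\bar\lambda,\cdot)\le F_\sigma\quad\text{on }X. \tag{4}
$$

### 4.1 Curvature shared by nearby weights

For $0<\eta\le1/2$, define

$$
E=\{\lambda\in\Lambda:\|\lambda-\bar\lambda\|_{\bar\lambda}\le\eta\},\qquad \psi(w)=\max_{\lambda\in E}\ell_\lambda(w)\ \text{ on }X,\qquad\psi=+\infty\ \text{ off }X. \tag{5}
$$

The maximizer $\lambda(w)\in E$ is unique because $B$ is strictly convex on $E$. Hence it is continuous in $w$. The function $\psi$ is known after the single query at $y$.

For the smooth part in (3), we use the curvature common to all weights met so far.

**Lemma 4.1.** *Run $n$ steps of (3) with this $\psi$. Using one query per step, one can choose convex $1$-smooth functions $\varphi_1\ge\dots\ge\varphi_n\ge0$ such that:*

1. *$\varphi_1\le r_{\lambda(x_0)}$, and $\varphi_t\le r_{\lambda(z_t)}$ for every $t$;*
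2. *$r_\lambda(w)-\varphi_n(w)\le n\eta\|w-y\|^2$ for every $\lambda\in E$ and every $w$.*

In the barrier case, $\varphi_t=(1-\eta)r_{\bar\lambda}$ works. On the simplex we take $\varphi_t=r_{\mu_t}$, where $\mu_t$ is the coordinatewise minimum of $\lambda(x_0),\lambda(z_1),\dots,\lambda(z_t)$. Details are in Appendix C.1.

### 4.2 The algorithm

Let $n$ be a large integer with $n^{33}\le T$, and set

$$
\kappa=n^2/T,\qquad \eta=n^{-10},\qquad\sigma=n^{31}/T^3 . \tag{6}
$$

A *state* is a tuple $(x,v,z,A)$ with $x\in X$, $F_\sigma(x)\le v$, $z\in\mathbb R^d$ and $A>0$. Its potential relative to $u\in X$ is

$$
\Pi=A\,(v-F_\sigma(u))+\tfrac12\|z-u\|^2 .
$$

An epoch builds the model (5) at the point where a run of (3) is predicted to *end*. Elsewhere along the run, the model only has to supply valid lower bounds.

**Algorithm 1 (One epoch from the state $(x,v,z,A)$).**

1. Let $A_n$ be as in Section 2 and put $\tau=1-A/A_n$. Take the prox-linear step at $y=x+\tau(z-x)$.
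2. If $v^+\le v-\kappa/A$, return $(x^+,v^+,z,A)$.
3. Let $z'$ be the projection of $z$ onto $\{w\in\mathbb R^d:m(w)\le v\}$. If $\|z'-z\|^2\ge2\kappa$, return $(x,v,z',A)$.
4. Run $n$ steps of (3) from $(x_0,z_0)=(x,z)$, using (5) and Lemma 4.1. Let $\rho=\max_{t\le n}\|z_t-z\|$, attained at $t^*$.
5. If $\rho\ge70n^2\sqrt\kappa$, return $(x,v,(z+z_{t^*})/2,A)$.
6. Query $x_n$. If $F_\sigma(x_n)<v$, return $(x_n,F_\sigma(x_n),z_n,A_n)$. Otherwise return $(x,v,z_n,A_n)$.

We call an epoch *complete* if it reaches line 6.

**Theorem 4.2 (One epoch).** *Let $n$ exceed an absolute constant. Suppose $A\ge T^2/(4n^2)$, $u\in X$ and $F_\sigma(u)\le v$. Then:*

- *an incomplete epoch keeps $A$ and lowers $\Pi$ by at least $n^2/T$;*
- *a complete epoch raises $\sqrt A$ by at least $(n-2)/\sqrt2$ and raises $\Pi$ by at most $1/T$.*

The proof is in Appendix C.2. The full method spends about $2T/n$ queries on standard acceleration and the rest on epochs. Since the initial potential is at most $1/2$, almost all epochs are complete.

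## 5 Implementation and limitations

Each epoch costs at most $n+2$ queries. In the barrier case, the remaining work consists of explicit convex or convex–concave subproblems, which we assume are solved exactly. In the simplex case, each inner step also uses a Brouwer fixed point. This costs no extra query, but we do not claim that it can be found in polynomial time.

The exponent $1/33$ and the constant $C$ are not optimized. The results identify the limiting constant and do not establish a practical speedup. The lower bound concerns deterministic methods. When $J/T$ tends to a positive finite number, we show that the constant exceeds $1$ but do not determine its value.

## A Complementary material

Both lemmas in this appendix are standard.

**Lemma A.1 (Regularizers).** *Let $\bar\lambda\in\operatorname{dom}B$ and $0<\eta\le1/2$.*

1. *In both cases, $B$ is $\frac14$-strongly convex on $E$ with respect to $\|\cdot\|_{\bar\lambda}$.*
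2. *In both cases, $B((1-\theta)\lambda+\theta\bar\lambda)\le B(\bar\lambda)+\nu\log(1/\theta)$ for $\lambda\in\Lambda$ and $0<\theta\le1/e$.*
3. *In the barrier case, $\bar\lambda\pm(\lambda-\bar\lambda)/\eta\in\Lambda$ for every $\lambda\in E$.*

*Proof.* For the entropy, item 1 follows from Pinsker's inequality. Item 2 holds because the range of $B$ has length $\log J$.

For a barrier we use three facts from Nesterov (2018, Sections 5.1 and 5.3):

- the closed unit ball of $\|\cdot\|_{\bar\lambda}$ about $\bar\lambda$, taken in the affine hull, lies in $\Lambda$;
- $\nabla^2B(\lambda)\succeq(1-\eta)^2\nabla^2B(\bar\lambda)$ on $E$;
- $\langle\nabla B(\mu),\lambda-\mu\rangle\le\nu$ for $\mu\in\operatorname{relint}\Lambda$ and $\lambda\in\Lambda$.

The first two give items 3 and 1. By the third, the derivative of $t\mapsto B(\bar\lambda+t(\lambda-\bar\lambda))$ is at most $\nu/(1-t)$. Integrating over $[0,1-\theta]$ gives item 2. ∎

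**Lemma A.2 (Standard acceleration).** *For any $\sigma\ge0$ and $k\ge1$, $k$ queries produce a state with $A\ge k^2/4$ and a weight $\lambda^{\rm av}\in\Lambda$ such that, for all $u\in X$,*

$$
Av+\tfrac12\|z-u\|^2\le A\,\Phi_\sigma(\lambda^{\rm av},u)+\tfrac12\|u\|^2 .
$$

*Proof.* Start with $A=0$ and $x=z=0$, reading $Av$ as $0$. At each step, choose $a>0$ with $a^2=A+a=:A^+$. Take the prox-linear step at $y=(Ax+az)/A^+$ and put $z^+=z-ag$. Expanding the square gives

$$
A^+v^++\tfrac12\|z^+-u\|^2=A\,m(x)+a\,m(u)+\tfrac12\|z-u\|^2 .
$$

By (4), $Am(x)\le Av$ and $m(u)\le\Phi_\sigma(\bar\lambda,u)$. Sum over the steps and use concavity in $\lambda$, with $\lambda^{\rm av}$ the $a$-weighted average of the weights $\bar\lambda$. Finally, $\sqrt{A^+}-\sqrt A\ge a/(2\sqrt{A^+})=1/2$. ∎

## B Proof of Theorem 2.1

Write $a=\sqrt{2A}$. From (3),

$$
A_1x_1=Ax_0+a_1z_1,\qquad A_tx_t=A_{t-1}x_{t-1}+\tfrac a2(z_{t-1}+z_t)\quad(t\ge2).
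$$

This proves the first claim. By Jensen's inequality it also gives $A_t\psi(x_t)\le\Psi_t$, where

$$
\Psi_t:=A\psi(x_0)+a_1\psi(z_1)+\tfrac a2\sum_{i=2}^t\big(\psi(z_{i-1})+\psi(z_i)\big).
$$

Define

$$
U_t:=A_t\varphi_t(y_t)-A\langle p_t,g_t\rangle+\tfrac A2\|g_t\|^2+\Psi_t+\tfrac12\|z_t-u\|^2-\sum_{i\le t}a_ic_i(u).
$$

By smoothness and $A\le A_t$, the first three terms sum to at least $A_t\varphi_t(x_t)$. It remains to bound $U_1$ and to show that $U_t\le U_{t-1}$. Both use the identity

$$
\tfrac12\|z_t-u\|^2-\tfrac12\|z_{t-1}-u\|^2=-a_t\langle g_t,z_t-u\rangle-\tfrac12a_t^2\|g_t\|^2. \tag{7}
$$

**First step.** Convexity and $A(y_1-x_0)=a_1(z_0-y_1)$ give

$$
A_1\varphi_1(y_1)+\Psi_1-a_1c_1(u)\le A(\varphi_1+\psi)(x_0)+a_1\langle p_1,z_0-u\rangle+a_1\langle s_1,z_1-u\rangle .
$$

The last two terms equal $A\langle p_1,g_1\rangle+a_1\langle g_1,z_1-u\rangle$. With (7), we obtain $U_1\le A(\varphi_1+\psi)(x_0)+\frac12\|z_0-u\|^2$.

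**Later steps.** Let $t\ge2$. The function $w\mapsto\varphi_{t-1}(w)-\varphi_t(y_t)-\langle p_t,w-y_t\rangle$ is $1$-smooth. It is nonnegative because $\varphi_{t-1}\ge\varphi_t$. Its value is therefore at least half its squared gradient norm. At $y_{t-1}$ this reads

$$
\varphi_t(y_t)-\varphi_{t-1}(y_{t-1})\le\langle p_t,y_t-y_{t-1}\rangle-\tfrac12\|p_t-p_{t-1}\|^2 .
$$

Multiply by $A_{t-1}\ge A$, and use

$$
A_{t-1}(y_t-y_{t-1})=a(z_{t-1}-y_t)-Ag_{t-1},\qquad \tfrac a2\big(\psi(z_{t-1})-\psi(z_t)\big)\le A\langle s_{t-1},g_t\rangle .
$$

This yields

$$
\begin{aligned}
&A_t\varphi_t(y_t)-A_{t-1}\varphi_{t-1}(y_{t-1})+\Psi_t-\Psi_{t-1}-ac_t(u)\\
&\quad\le a\langle p_t,z_{t-1}-u\rangle+a\langle s_t,z_t-u\rangle-A\langle p_t,g_{t-1}\rangle+A\langle s_{t-1},g_t\rangle-\tfrac A2\|p_t-p_{t-1}\|^2 .
\end{aligned}
$$

The first two terms on the right equal $2A\langle p_t,g_t\rangle+a\langle g_t,z_t-u\rangle$. Add (7) and the remaining terms of $U_t-U_{t-1}$, and substitute $s_{t-1}=g_{t-1}-p_{t-1}$. The result is

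$$
U_t-U_{t-1}\le-\tfrac A2\big\|(p_t-p_{t-1})-(g_t-g_{t-1})\big\|^2\le0. \qquad ∎
$$

## C Analysis of an epoch

### C.1 Proof of Lemma 4.1

**Barrier case.** The remainder $r_\lambda$ is linear in $\lambda$ and nonnegative for $\lambda\in\Lambda$. Lemma A.1(3) thus gives $|r_\lambda-r_{\bar\lambda}|\le\eta\,r_{\bar\lambda}$ for $\lambda\in E$. With $\varphi_t=(1-\eta)r_{\bar\lambda}$, we get

$$
0\le r_\lambda(w)-\varphi_t(w)\le2\eta\, r_{\bar\lambda}(w)\le\eta\|w-y\|^2 .
$$

Both items follow.

**Simplex case.** Write $\wedge$ for the coordinatewise minimum, and let $\mu_0=\lambda(x_0)$. At step $t$, the point $y_t$ does not depend on $\varphi_t$. One query there gives $\nabla r_\mu(y_t)=(\nabla f(y_t)-\nabla f(y))\mu$ for every $\mu$. The map

$$
\lambda'\longmapsto\lambda\Big(\operatorname{prox}_{a_t\psi}\big(z_{t-1}-a_t\nabla r_{\mu_{t-1}\wedge\lambda'}(y_t)\big)\Big)
$$

is then known, and it sends $E$ continuously to itself. By Brouwer's theorem it has a fixed point $\lambda_t$. Set $\mu_t=\mu_{t-1}\wedge\lambda_t$ and $\varphi_t=r_{\mu_t}$, so that $\lambda_t=\lambda(z_t)$.

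Each component remainder is nonnegative, convex and $1$-smooth. The vectors $\mu_t$ are nonnegative and nonincreasing, with total mass at most $1$. This gives the stated properties of $\varphi_t$, and item 1.

For item 2, put $\lambda_0=\mu_0$. For every $\lambda\in E$,

$$
\|(\lambda-\mu_n)_+\|_1\le\sum_{t=0}^n\|(\lambda-\lambda_t)_+\|_1=\tfrac12\sum_{t=0}^n\|\lambda-\lambda_t\|_1\le(n+1)\eta .
$$

Hence $r_\lambda(w)-r_{\mu_n}(w)\le\frac{(n+1)\eta}2\|w-y\|^2\le n\eta\|w-y\|^2$. ∎

### C.2 Proof of Theorem 4.2

Put $\omega=\sqrt{\kappa/A}$. Since $\sqrt A\ge T/(2n)\ge n^2$ and $A_n-A=(1+\sqrt2(n-1))\sqrt A$,

$$
\tau\le\frac{\sqrt2\,n}{\sqrt A}\le\frac12,\qquad A_n\le\Big(1+\frac{\sqrt2}n\Big)A\le2A,\qquad\sqrt{A_n}-\sqrt A\ge\frac{A_n-A}{2\sqrt{A_n}}\ge\frac{n-2}{\sqrt2}.
$$

**Lines 2 and 3.** A return at line 2 lowers $\Pi$ by $A(v-v^+)\ge\kappa$. By (4), $m(u)\le F_\sigma(u)\le v$, so $u$ lies in the set of line 3. A return there lowers $\Pi$ by at least $\frac12\|z'-z\|^2\ge\kappa$.

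**Consequences of passing these tests.** If the epoch continues, then

$$
m(y)\ge v-\omega^2+\tfrac12\|g\|^2,\qquad m(z)\le v+\sqrt{2\kappa}\,\|g\|,\qquad m(x)\le v. \tag{8}
$$

We have $m(y)=(1-\tau)m(x)+\tau m(z)$ and $\tau\sqrt{2\kappa}\le2n\omega$. Thus (8) gives $\frac12\|g\|^2\le\omega^2+2n\omega\|g\|$, so $\|g\|\le5n\omega$. Solving the same identity for $m(x)$ gives

$$
m(x)\ge v-2(\omega^2+2n\omega\|g\|)\ge v-22n^2\omega^2 .
$$

This lower bound also holds at $y$, and hence on the segment $[x,y]$. By Theorem 2.1, each $x_t$ lies in $X$ and within distance $\tau\rho$ of that segment.

Let $M_t=(\varphi_t+\psi)(x_t)$. Since $\varphi_t\ge0$ and $\psi\ge\ell_{\bar\lambda}\ge m$ on $X$,

$$
A_t(v-M_t)\le2A\big(22n^2\omega^2+\|g\|\tau\rho\big)\le44n^2\kappa+16n^2\sqrt\kappa\,\rho. \tag{9}
$$

**The run gives valid lower bounds.** By Lemma 4.1(1),

$$
(\varphi_1+\psi)(x)\le\Phi_\sigma(\lambda(x),x)\le v .
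$$

The maximizer in (5) is unique, so $s_t$ is the sum of $\nabla f(y)\lambda(z_t)$ and a normal vector to $X$ at $z_t$. Hence $\psi(z_t)+\langle s_t,u-z_t\rangle\le\ell_{\lambda(z_t)}(u)$, and

$$
c_t(u)\le\varphi_t(u)+\ell_{\lambda(z_t)}(u)\le\Phi_\sigma(\lambda(z_t),u)\le F_\sigma(u).
$$

Theorem 2.1 now gives, for all $t\le n$,

$$
A_t\big(M_t-F_\sigma(u)\big)+\tfrac12\|z_t-u\|^2\le\Pi. \tag{10}
$$

**Line 5.** By (9), (10) and $v\ge F_\sigma(u)$, the state $(x,v,z_{t^*},A)$ has potential at most $\Pi+44n^2\kappa+16n^2\sqrt\kappa\rho$. By the parallelogram law, the returned state has potential at most

$$
\Pi+22n^2\kappa+8n^2\sqrt\kappa\,\rho-\rho^2/8 .
$$

This is at most $\Pi-\kappa$ when $\rho\ge70n^2\sqrt\kappa$.

**Line 6.** Here $\zeta:=\|x_n-y\|\le\tau\rho\le99n^3\omega$. Put $\Gamma=10^4n^6\omega^2$. We claim that

$$
\min\{v,F_\sigma(x_n)\}\le M_n+n\eta\Gamma. \tag{11}
$$

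This is clear if $M_n\ge v$, so assume $M_n<v$. By (8),

$$
\psi(x_n)-\ell_{\bar\lambda}(x_n)\le v-m(x_n)\le\omega^2-\tfrac12\|g\|^2+\|g\|\zeta\le\omega^2+\tfrac12\zeta^2\le\Gamma/2 .
$$

Also $0\le r_\lambda(x_n)\le\zeta^2/2\le\Gamma/2$. Therefore

$$
\Phi_\sigma(\lambda,x_n)-\Phi_\sigma(\bar\lambda,x_n)\le\Gamma\qquad\text{for all }\lambda\in E. \tag{12}
$$

Suppose a maximizer of $\Phi_\sigma(\cdot,x_n)$ over $\Lambda$ lies outside $E$. The segment from $\bar\lambda$ to it contains a point $\lambda'$ with $\|\lambda'-\bar\lambda\|_{\bar\lambda}=\eta$. Concavity gives $\Phi_\sigma(\lambda',x_n)\ge\Phi_\sigma(\bar\lambda,x_n)$. By Lemma A.1(1), the value at $(\bar\lambda+\lambda')/2$ then exceeds the value at $\bar\lambda$ by at least $\sigma\eta^2/32$. This contradicts (12), because for large $n$

$$
\Gamma\le\frac{4\cdot10^4\,n^{10}}{T^3}<\frac{n^{11}}{32\,T^3}=\frac{\sigma\eta^2}{32}.
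$$

So the maximizer lies in $E$. Lemma 4.1(2) then gives $F_\sigma(x_n)\le\psi(x_n)+\varphi_n(x_n)+n\eta\zeta^2$, which proves (11).

By (10) and (11), the potential rises by at most

$$
A_nn\eta\Gamma\le2\cdot10^4\,n^{-3}\kappa\le1/T. \qquad ∎
$$

## D Proof of Theorem 3.1

Let $n=\lfloor(T/\nu)^{1/33}\rfloor$. If $n$ is below the constant required by Theorem 4.2, use Lemma A.2 with $\sigma=0$. Its bound $2/T^2$ suffices once $C$ is large. Otherwise use the parameters (6), and put

$$
k=\lceil T/n\rceil,\qquad\theta=n^{-3},\qquad\sigma_0=\sigma/\theta,\qquad\varepsilon_0=2n^2/T^2 .
$$

### D.1 The smoothing error

Apply Lemma A.2 with $k$ queries and smoothing parameter $\sigma_0$. Call the resulting point and weight $x_c$ and $\lambda_c$. Add a constant to $B$ so that $B(\lambda_c)=0$, and put $V=\min_X\Phi(\lambda_c,\cdot)$. Then

$$
V\le F_\star,\qquad F_{\sigma_0}(x_c)\le V+\varepsilon_0 .
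$$

For $w\in X$, mix a maximizer of $\Phi(\cdot,w)$ with $\lambda_c$. Concavity and Lemma A.1(2) give, for $s>0$ and $0<\vartheta\le1/e$,

$$
F_s(w)\ge(1-\vartheta)F(w)+\vartheta V-s\nu\log(1/\vartheta). \tag{13}
$$

Taking $(w,s,\vartheta)=(x_c,\sigma_0,1/e)$ yields $F_\star-V\le2(\varepsilon_0+\sigma_0\nu)$.

Fix the comparison point $u=(1-\theta)w_\star+\theta x_c\in X$. For every $\lambda$, convexity gives

$$
\Phi_\sigma(\lambda,u)\le(1-\theta)\Phi(\lambda,w_\star)+\theta\,\Phi_{\sigma_0}(\lambda,x_c).
$$

Hence $F_\sigma(u)\le F_\star+\theta\varepsilon_0$. Now (13) with $(s,\vartheta)=(\sigma,\theta)$ gives, for all $w\in X$,

$$
(1-\theta)(F(w)-F_\star)\le F_\sigma(w)-F_\sigma(u)+3\theta\varepsilon_0+\sigma\nu(2+3\log n). \tag{14}
$$

Since $\sigma\nu\le1/(n^2T^2)$, the last two terms are $\mathcal O(1/(nT^2))$.

### D.2 Counting epochs

Apply Lemma A.2 again with $k$ queries, now with parameter $\sigma$. This gives a state with $A\ge T^2/(4n^2)$ and $\Pi\le1/2$. Then run

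$$
N=\Big\lfloor\frac{T-2k}{n+2}\Big\rfloor=\frac Tn\big(1-\mathcal O(1/n)\big)
$$

epochs and return the final $x$. At most $T$ queries are used. Every epoch returns a state, never increases $v$, and never decreases $A$.

If the final $v$ is below $F_\sigma(u)$, then (14) finishes the proof. Otherwise Theorem 4.2 applies to every epoch, and $\Pi\ge0$ throughout.

Complete epochs add at most $N/T\le1/n$ to $\Pi$ in total. So at most $(1/2+1/n)T/n^2\le T/n^2$ epochs are incomplete. The final state therefore satisfies

$$
\sqrt A\ge\Big(N-\frac T{n^2}\Big)\frac{n-2}{\sqrt2}=\frac T{\sqrt2}\big(1-\mathcal O(1/n)\big),
$$

and

$$
F_\sigma(x)-F_\sigma(u)\le\frac{1/2+1/n}{A}\le\frac{1+\mathcal O(1/n)}{T^2}.
$$

Substituting in (14) proves the theorem. ∎

## E Proof of Theorem 3.2

Notation in this appendix is independent of Appendices B–D. We construct an instance with $L=1$ and rescale at the end.

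### E.1 Hiding pieces of a smoothed maximum

Let $v_1,\dots,v_N$ have norm at most $V$. Suppose that distinct increments $v_{m+1}-v_m$ have nonpositive inner products. Let $0<\delta\le V/N$ and $\omega_m\in[0,N\delta]$, and choose numbers $\phi_m$ with

$$
\phi_m-\phi_{m+1}\ge\tfrac12\|v_{m+1}-v_m\|^2+4NV\delta .
$$

Define pieces and their Moreau envelopes by

$$
q_m(\xi)=\phi_m+\tfrac12\|v_m\|^2+\langle v_m,\xi\rangle+\omega_m\|\xi\|,\qquad e_t(\xi)=\min_{\xi'}\Big\{\max_{m\le t}q_m(\xi')+\tfrac12\|\xi'-\xi\|^2\Big\}.
$$

Each $e_t$ is convex, $1$-smooth and Lipschitz. The condition on the increments implies, for $m\le t<i$,

$$
\phi_i-\phi_t+\tfrac12\|v_i-v_t\|^2\le-4NV\delta,\qquad\langle v_i-v_t,v_t-v_m\rangle\le0. \tag{15}
$$

**Lemma E.1.** *Suppose $\omega_t-\omega_i\ge\delta$ and $\langle v_i-v_t,\xi\rangle\le\delta\|\xi\|$ for all $i>t$. Then $e_t,\dots,e_N$ have the same value and gradient at $\xi$.*

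*Proof.* Let $\xi'$ be the minimizer defining $e_t(\xi)$. Optimality gives $\xi-\xi'=\bar v+r$ with $\bar v\in\operatorname{conv}\{v_1,\dots,v_t\}$ and $\|r\|\le N\delta\le V$. In particular, $\|\xi'\|\ge\|\xi\|-2V$. For $i>t$, (15) gives

$$
\begin{aligned}
q_i(\xi')-q_t(\xi')&=\phi_i-\phi_t+\tfrac12\|v_i-v_t\|^2+\langle v_i-v_t,v_t-\bar v\rangle+\langle v_i-v_t,\xi-r\rangle+(\omega_i-\omega_t)\|\xi'\|\\
&\le-4NV\delta+\delta\|\xi\|+2NV\delta-\delta(\|\xi\|-2V)\le0 .
\end{aligned}
$$

Adding later pieces can only raise the maximum, and it does not raise it at $\xi'$. So the minimizer, the value and the gradient $\xi-\xi'$ are unchanged. ∎

### E.2 Two kinds of blocks

A block of length $l\ge2$ has pattern vectors $\pi_1,\dots,\pi_{l+1}$, with coordinates indexed by $2,\dots,l$ and with $\pi_1=\pi_{l+1}=0$. Its *cost* is $h=\frac12\sum_{m=1}^l\|\pi_{m+1}-\pi_m\|^2$.

**Plain blocks** have length $l=\lfloor\sqrt T\rfloor$ and branching number $1$. For $2\le m\le l$, $\pi_m$ is the coordinate vector with index $m$. Thus $h=l-1$.

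**Branching blocks** have length $l=n$ and branching number $K=256n^8$. For $2\le m\le n$, set

$$
\pi_m(i)=\frac{m-1}{\sqrt{i(i-1)}}\ \text{ for }i\ge m,\qquad\pi_m(i)=0\ \text{ for }i<m .
$$

These vectors come from the Helmert basis. A telescoping sum gives $\langle\pi_m,\pi_{m'}\rangle=(m-1)(1-\frac{m'-1}n)$ for $m\le m'$. The increments therefore have Gram matrix $I-\frac1n\mathbf 1\mathbf 1^\top$, and $h=(n-1)/2$.

In both kinds, distinct increments have nonpositive inner products. For $2\le m\le l$, the vector $\pi_m$ is nonnegative and supported on indices $i\ge m$, and $\pi_m(m)^2\ge1/2$.

Take $M_0=\lceil(1-\alpha)T/\lfloor\sqrt T\rfloor\rceil$ plain blocks, followed by $M_1=\lceil\alpha T/n\rceil$ branching blocks. Put $M=M_0+M_1$. Their lengths $l_b$ sum to at least $T$. Define scales by

$$
s_1=T^{-3/4},\qquad s_{b+1}=s_b-h_bs_b^2 .
$$

For large $T$ we have $h_bs_b\le T^{-1/4}$. The scales are then positive, and $1/s_{b+1}-1/s_b=(1+o(1))h_b$ uniformly in $b$. Hence

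$$
s_{M_0+1}=\frac{1+o(1)}{(1-\alpha)T},\qquad s_{M+1}\ge\frac{1-o(1)}{(1-\alpha/2)T}. \tag{16}
$$

### E.3 The instance

Fix a block $b$ and write $l=l_b$. Its *nodes* of depth $i\in\{2,\dots,l\}$ are the strings $(k_2,\dots,k_i)$ whose entries range from $1$ to the branching number. Nodes of depth $l$ are *leaves*. For a leaf $k$, let $U_k$ be the isometry that places coordinate $i$ on the prefix of $k$ of depth $i$.

We use orthonormal vectors in $\mathbb R^d$: one for each node of each block, and further vectors $p_1,\dots,p_{M+1}$. Put

$$
Q_bw=\Big(\tfrac1{\sqrt2}\langle p_b,w\rangle,\ \ \text{coordinates of }w\text{ along the nodes of block }b,\ \ \tfrac1{\sqrt2}\langle p_{b+1},w\rangle\Big).
$$

Each $p_b$ is used by at most two blocks, so

$$
\sum_b\|Q_bw\|^2\le\|w\|^2. \tag{17}
$$

For each leaf $k$, apply Appendix E.1 with $N=l+1$, $V=ls_b$, $\delta=s_b/(8l^3)$, and

$$
\begin{aligned}
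&v_1=0,\qquad v_m=s_b(-\sqrt2,\ U_k\pi_m,\ 0)\quad(2\le m\le l),\qquad v_{l+1}=(-\sqrt2s_b,\ 0,\ \sqrt2s_{b+1}),\\
&\omega_1=0,\qquad\omega_m=(l+1-m)\delta\quad(m\ge2),\\
&\phi_1=0,\qquad\phi_{m+1}=\phi_m-\tfrac12\|v_{m+1}-v_m\|^2-s_b^2/l .
\end{aligned}
$$

The hypotheses hold because $4NV\delta\le s_b^2/l$ and each outer coordinate changes in only one increment. Call the resulting envelopes $e^{b,k}_t$. We record three facts.

- **(a)** The piece $q_1$ is zero, and $q_m(0)\le0$ by (15). So every $e_t^{b,k}$ is nonnegative, with value and gradient zero at the origin.
- **(b)** We have $\phi_{l+1}=-(h_b+2)s_b^2-s_{b+1}^2$. The last piece is affine, with
$$q_{l+1}(Q_bw)=-(h_b+1)s_b^2-s_b\langle p_b,w\rangle+s_{b+1}\langle p_{b+1},w\rangle .$$
- **(c)** Taking the envelope of the last piece alone gives
$$e_{l+1}^{b,k}(Q_bw)\ge-(h_b+3)s_b^2-s_b\langle p_b,w\rangle+s_{b+1}\langle p_{b+1},w\rangle .$$

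Each block has one *secret leaf*, for which we set $t(k)=l+1$. For any other leaf, $t(k)$ is the depth of its longest common prefix with the secret leaf, or $1$ if there is none. Define

$$
f_{b,k}(w)=e^{b,k}_{t(k)}(Q_bw),\qquad F(w)=\max\{s_1\langle p_1,w\rangle,\,-s_1\}+\sum_{b=1}^M\max_kf_{b,k}(w).
$$

A plain block has only one leaf, so its function can be added to both entries of the first maximum. Thus $F$ has the form (1) with

$$
R=0,\qquad\Lambda=\Delta_2\times(\Delta_{K^{n-1}})^{M_1}.
$$

By (17), every weighted loss is convex and $1$-smooth. The size bounds of the theorem hold for large $T$ with $C_n=K^n$.

### E.4 The resisting oracle

Pad the method so that it makes exactly $\sum_bl_b$ queries. Assign them to the blocks in order, and number those of block $b$ by local times $1,\dots,l_b$.

To *fix* a vector means to choose it orthogonal to all vectors fixed before and to all queries so far, including the current one. This is possible when $d$ is large enough. After seeing a query $y$ of block $b$, the oracle acts as follows.

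- At time $1$, it fixes $p_b$.
- In a plain block, at time $t\ge2$, it fixes the node vector of depth $t$.
- In a branching block, it fixes all node vectors at time $2$. At each time $t\ge2$, it extends the secret prefix to depth $t$. It picks a child whose subtree, including the child itself, carries at most a fraction $1/K$ of $\|Q_by\|^2$.

After the output $\hat w$ is announced, the oracle treats it as one more query and fixes $p_{M+1}$.

We check that the answer at $y$ does not depend on later choices.

*Other blocks.* The first maximum and all earlier blocks are fully determined. A later block $b'$ has $Q_{b'}y=0$, so its values and gradients vanish by (a). The same applies to block $b$ at time $1$.

*Block $b$ at time $t\ge2$.* Put $\xi=Q_by$. Its last coordinate is zero. Consider a leaf with $t(k)>t$, and let $i>t$.

- In a plain block, $\langle v_i-v_t,\xi\rangle=0$.
- In a branching block, $v_i-v_t$ is supported on the chosen subtree and the last coordinate. So $\langle v_i-v_t,\xi\rangle\le2V\|\xi\|/\sqrt K=\delta\|\xi\|$.

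By Lemma E.1, every $f_{b,k}$ has the same value and gradient at $y$ as $e^{b,k}_{\min\{t,t(k)\}}\circ Q_b$. The index $\min\{t,t(k)\}$ depends only on the secret prefix chosen so far. This envelope is even in each coordinate whose vector is not yet fixed, and $\xi$ vanishes in those coordinates. Its gradient therefore vanishes in them too.

All answers are thus determined when they are given, and they agree with the final instance.

### E.5 The minimizer and the error

Define $w_\star$ by $\langle p_b,w_\star\rangle=-1$ for all $b\le M+1$. In each block, give it the coordinate $-(1+1/l)/\pi_m(m)$ along the secret node of depth $m$, for $2\le m\le l$. All its other coordinates are zero. Then

$$
\|Q_bw_\star\|^2\le1+\tfrac92(l-1)\le5l .
$$

We claim that every piece used by $f_{b,k}$ is nonpositive at $Q_bw_\star$.

- The first piece is zero.
- If a piece with $2\le m\le l$ is used, then $k$ passes through the secret node of depth $m$. Since $\pi_m\ge0$ and $q_m(0)\le0$,
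$$q_m(Q_bw_\star)\le s_b-(1+1/l)s_b+l\delta\sqrt{5l}\le0 .$$
- By (b), the last piece equals $-(h_b+1)s_b^2+s_b-s_{b+1}=-s_b^2$.

An envelope never exceeds the function it smooths. With (a), this gives $f_{b,k}(w_\star)=0$. Since $F\ge-s_1$ everywhere, $w_\star$ is a minimizer and $F_\star=-s_1$.

At the output, use the secret leaf in every block. The linear terms in (c) telescope, and $\langle p_{M+1},\hat w\rangle=0$. Therefore

$$
F(\hat w)-F_\star\ge s_1-\sum_b(h_b+3)s_b^2=s_{M+1}-3\sum_bs_b^2 .
$$

The plain blocks contribute at most $s_1/(\lfloor\sqrt T\rfloor-1)=o(1/T)$ to $\sum_bs_b^2$. The branching blocks contribute at most $M_1s_{M_0+1}^2$. By (16),

$$
F(\hat w)-F_\star\ge\frac1T\left(\frac1{1-\alpha/2}-\frac{3\alpha}{n(1-\alpha)^2}-o(1)\right).
$$

Finally, define $\beta_n$ by

$$
n(1+\beta_n)=1+(1+1/n)^2\sum_{m=2}^n\frac m{m-1}.
$$

Then $0\le\beta_n=\mathcal O((\log n)/n)$. Counting $p_b$ with block $b$, a branching block contributes $n(1+\beta_n)$ to $\|w_\star\|^2$, and a plain block contributes $(1+o(1))l$. So

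$$
r^2:=\|w_\star\|^2=(1+\alpha\beta_n+o(1))\,T,
$$

and $r$ does not depend on the method. Replacing $f(w)$ by $(LD^2/r^2)f(rw/D)$ gives the stated bound. ∎

## F Proof of Corollary 3.3

If $J=o(T)$, Theorem 3.1 with $\nu=J$ and (2) give $c(T,J)\to1$. If $\log J=o(T)$, the same argument with $\nu=\max\{1,\log J\}$ gives $c_\Delta(T,J)\to1$.

By monotonicity in $J$, Theorem 3.2 gives $c(T,J)\ge c_{\alpha,n}-o(1)$ whenever $J\ge\alpha C_nT$. The hard objective is also the maximum of the losses $\langle\lambda,f\rangle$ over the vertices $\lambda$ of $\Lambda$. One query to $f$ determines the values and gradients of all these losses. Hence $c_\Delta(T,J)\ge c_{\alpha,n}-o(1)$ whenever $\log J\ge\alpha C_nT$.

Suppose $J/T\ge\epsilon>0$ along a subsequence. Fix $n$ with $\beta_n+12/n<1/2$, and put $\alpha=\min\{1/2,\epsilon/C_n\}$. Then

$$
c_{\alpha,n}\ge\frac{1+\alpha/2-12\alpha/n}{1+\alpha\beta_n}>1,
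$$

so $c(T,J)$ does not tend to $1$.

If $J/T\to\infty$, every fixed pair $(\alpha,n)$ is eventually admissible. Letting $n\to\infty$ and then $\alpha\to1$ gives $\liminf c(T,J)\ge2$, which matches (2).

Replacing $J$ by $\log J$ in the last two arguments proves the statements for $c_\Delta$. ∎
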